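# The negative spectral edge of winner-take-all stochastic neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Schreiber (2008) proved limit theorems for the large eigenvalues of the charge-flow graph generated by the winner-take-all dynamics of $m=\lfloor\alpha n\rfloor$ charge units on $n$ vertices. His limit operators are positive, so they carry no information on the negative eigenvalues. We ask how negative these can be. For fixed $\alpha>0$, with self-transfers recorded on the diagonal as in the original model, we show that the least adjacency eigenvalue is almost surely asymptotic to $-\gamma m^{2/5}$, although the largest degrees and the random fluctuations both suggest the order $m^{1/2}$. The constant $\gamma>0$ is the turning point of an explicit nonlinear differential equation. The corresponding eigenvector avoids the hubs and spreads over the vertices with rank of order $m^{1/5}$, with a deterministic limit profile. We also identify the limit spectral measure on the scale $m^{2/5}$ and show that it has a square-root edge at $-\gamma$.*

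**Keywords:** spectra of random scale-free graphs, winner-take-all dynamics, least eigenvalue, Dyson equation.

**MSC:** 60B20; 05C80; 60K35

## 1 Introduction and motivations

The winner-take-all dynamics was proposed by Piekniewski & Schreiber (2008) as an approximation to the flow of activity in a class of recurrent neural networks. Units of charge jump towards vertices of better rank, and their jumps form a scale-free multigraph. Schreiber (2008) showed that the eigenvalues of order $n$ of this graph are described by a positive trace class operator. After a suitable number of hubs is deleted, the leading eigenvalues are described by another positive operator, whose spectrum is given by Bessel zeros. The decay of the leading eigenvalues in such networks was studied numerically by Piekniewski (2009) and Piersa & Schreiber (2012).

For the bottom of the spectrum these theorems say only that it is negligible compared with the top. We know of no work that determines even its order of magnitude. Two standard principles suggest $-\sqrt n$. The first is the square-root law for scale-free graphs, see Mihail & Papadimitriou (2002) and Chung, Lu & Vu (2003). In the recent form due to Buc-d'Alché & Knowles (2026), which requires moment bounds on the degrees, the extreme eigenvalues are close to $\pm$ the square roots of the largest degrees, and their eigenvectors are localised around single hubs. The second is the comparison of a random matrix with its mean. Here the mean is positive definite, the largest degrees are of order $n$, and the largest entries fluctuate on the scale $\sqrt n$.

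The purpose of this paper is to show that the true order is $n^{2/5}$ and to find the constant. The mean matrix has full rank, and near the hubs it is large enough to absorb all fluctuations. Far from the hubs the fluctuations are small. The least eigenvalue is therefore produced in between, by a vanishing fraction of the vertices.

The closest general results are the sharp matrix concentration inequalities of Bandeira, Boedihardjo & van Handel (2023), Brailovskaya & van Handel (2024) and Bandeira, Cipolloni, Schröder & van Handel (2024). They express spectral edges through a variational formula of Lehner (1999). Applied directly to the charge-flow graph, they have error terms of order at least $\sqrt n$, which exceeds the quantity sought. We use them after reducing the problem to a window of ranks. Square-root edges for Dyson equations were established by Alt, Erdős & Krüger (2020) for bounded means and flat variance profiles, and both assumptions fail here. Centred matrices with power-law variance profiles are studied non-rigorously in Fleig (2025).

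## 2 The model and main results

Fix $\alpha>0$ and put $m=\lfloor\alpha n\rfloor$ and $[n]=\{1,\dots,n\}$. Place $m$ charge units independently and uniformly in $[n]$, and repeat the following step until no charge is left.

**(WTA)** Draw $(i,j)$ uniformly from $[n]^2$. If $i$ holds some charge and $j<i$, move one unit from $i$ to $j$. If $i$ holds some charge and $j=i$, one unit makes a self-transfer and leaves the system. Otherwise do nothing.

For $i\ge j$ let $A_{ij}=A_{ji}$ be the number of transfers from $i$ to $j$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. As in Schreiber (2008), self-transfers are counted on the diagonal. This matters: without the diagonal, the top left $2\times2$ block alone would force a negative eigenvalue of order $m$. Our almost sure statements hold under any coupling of the systems for different $n$.

A unit leaving $i$ has a uniform destination in $[i]$, independently of the past. Labelled units therefore follow independent Markov chains. The probability $\pi_i$ that a given unit visits $i$ satisfies $\pi_i=1/n+\sum_{j>i}\pi_j/j$, so $\pi_i=(n+1)/(n(i+1))$. Hence

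$$\mathbb EA_{ij}=\mu_{i\vee j},\qquad \mu_k:=\frac{L^5}{k(k+1)},\qquad L:=\Big(\frac{m(n+1)}n\Big)^{1/5}\sim m^{1/5}.\tag{1}$$

Schreiber (2008) has $m/k^2$ in place of $\mu_k$. The two agree asymptotically for large $k$, but (1) is the formula consistent with the leak rule, which forces $\operatorname{Tr}A=m$. We use none of the estimates of that paper.

Informally, a rapidly oscillating vector on the ranks of order $k$ receives about $m/k^3$ from the mean, and can gain about $-\sqrt{m/k}$ from the fluctuations. These balance at $k=m^{1/5}$, where both have size $m^{2/5}$. To describe this scale, put $\tau(x,\theta):=1/(x^3(1-\cos\theta))$. For $x>0$ and $w\in\mathbb C\setminus(-\infty,-1/(2x^3)]$ define

$$h(x,w):=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\tau(x,\theta)+w}=\frac{2x^3}{q(1+q)}=\frac{1-1/q}{w},\qquad q:=\sqrt{1+2x^3w},\tag{2}$$

with the principal square root. We also need the kernel of Schreiber's integral operator, now on the whole half-line:

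$$[Kf](x):=\int_0^\infty\frac{f(y)}{(x\vee y)^2}\,dy,\qquad K1=\frac2x,\qquad [Kf]'(x)=-\frac2{x^3}\int_0^xf.$$

Weak convergence *away from zero* means convergence of the integrals of all bounded continuous functions vanishing near $0$.

**Theorem 1.** *There is a unique measurable family $(\nu_x)_{x>0}$ of probability measures on $\mathbb R$ whose Stieltjes transforms $g(x,z)=\int(\lambda-z)^{-1}\nu_x(d\lambda)$ satisfy*

$$g(x,z)=h\big(x,-z-[Kg(\cdot,z)](x)\big),\qquad x>0,\ \operatorname{Im}z>0.\tag{3}$$

*The measure $\nu:=\int_0^\infty\nu_x\,dx$ is finite outside every neighbourhood of zero. Almost surely, $m^{-1/5}\sum_i\delta_{\lambda_i/m^{2/5}}$ converges to $\nu$ weakly away from zero.*

This theorem cannot see $o(m^{1/5})$ outlying eigenvalues, so it does not locate $\lambda_n$. Call $w:(0,\infty)\to\mathbb R$ *admissible* if it is bounded and continuous and $\inf_x\,(w(x)+1/(2x^3))>0$. Consider the equation

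$$(x^3w')'=2h(x,w),\tag{4}$$

and put

$$\gamma:=\inf\{w(\infty):\ w\text{ is an admissible solution of (4)}\}.$$

Our main result is

**Theorem 2.** *We have $0<\gamma<\infty$, the infimum is attained, and $\inf\operatorname{supp}\nu=-\gamma$. Almost surely,*

$$\lim_{n\to\infty}\frac{\lambda_n}{m^{2/5}}=-\gamma .$$

A rough numerical integration of (4) suggests $\gamma\approx1.4$. We neither prove nor use this value.

Let $w_*$ be a minimiser and put $p_*(x):=-\partial_wh(x,w_*(x))>0$. Let $\psi$ be the bounded solution of the linearised equation

$$(x^3\psi')'=-2p_*\psi,\qquad \psi(0+)=1.$$

**Theorem 3.** *The minimiser $w_*$ is unique, $\psi>0$, and $\rho:=p_*\psi/\int_0^\infty p_*\psi$ is a probability density with $\rho(x)\sim(\gamma x)^{-2}$ as $x\to\infty$. Almost surely, every sequence of unit vectors $v=v^{(n)}\in\mathbb R^n$ with $\langle v,Av\rangle\sim-\gamma m^{2/5}$ satisfies*

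$$\sum_iv_i^2\,\delta_{i/m^{1/5}}\longrightarrow\rho(x)\,dx\quad\text{weakly}.$$

*In particular, this holds for unit eigenvectors of $\lambda_n$.*

**Theorem 4.** *In a neighbourhood of $-\gamma$ the measure $\nu$ has a density. At $-\gamma+t$ this density is asymptotic to $\kappa\sqrt t$ as $t\downarrow0$, where*

$$\kappa=\frac{\sqrt2}\pi\Big(\int_0^\infty p_*\psi\Big)^{3/2}\Big(\int_0^\infty\partial_w^2h(x,w_*(x))\,\psi(x)^3\,dx\Big)^{-1/2}\in(0,\infty).$$

Following Schreiber, let $A^{\epsilon}$ be obtained from $A$ by deleting all edges at the vertices of rank at most $\epsilon n$. The top of the spectrum is sensitive to individual hubs. For the bottom we can say exactly how many hubs may be removed.

**Corollary 1.** *Almost surely, for all sequences $j_n\in[n]$ and $\epsilon_n\in(0,1)$:*

*(a) $\lambda_{n+1-j_n}\sim-\gamma m^{2/5}$ if and only if $j_n=o(n^{1/5})$;*

*(b) $\lambda_{\min}(A^{\epsilon_n})\sim-\gamma m^{2/5}$ if and only if $n\epsilon_n=o(n^{1/5})$.*

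Theorem 4 suggests that $\lambda_n$ has Tracy–Widom fluctuations of order $n^{4/15}$. We leave this open.

## 3 Proofs

By (1) we may replace $m^{1/5}$ by $L$ throughout. *With high probability* (w.h.p.) means with probability $1-O(n^{-2})$, so the Borel–Cantelli lemma always applies. Constants $c,C>0$ do not depend on $n$. Inequalities between symmetric matrices are inequalities of quadratic forms. Put $Q_{ij}=e_ie_j^T+e_je_i^T$ for $i\ne j$ and $Q_{ii}=e_ie_i^T$.

Let $T:=L^{-2}\mathbb EA$. Put $d_k:=\mu_k-\mu_{k+1}=2L^5/(k(k+1)(k+2))$ for $k<n$, and $d_n:=\mu_n$. With $S_k=v_1+\dots+v_k$ and $S_0=0$ we have

$$\langle v,Tv\rangle=L^{-2}\sum_kd_kS_k^2,\qquad T\ge\operatorname{diag}(t_k),\qquad t_k:=\frac{L^3}{2k(k+1)(k+2)}\ge\frac1{12}\Big(\frac Lk\Big)^3.\tag{5}$$

The matrix inequality holds because $v_k^2\le2S_k^2+2S_{k-1}^2$, the $t_k$ decrease, and $4t_k\le L^{-2}d_k$.

Let $B$ be a symmetric matrix with independent Poisson entries $B_{ij}$ of mean $\mu_i$, for $i\ge j$. We use two auxiliary lemmas, which are proved in Subsection 3.5.

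**Lemma 1.** *Let $X=\sum_{i\ge j}\beta_{ij}(B_{ij}-\mu_i)Q_{ij}$ with deterministic real $|\beta_{ij}|\le L^{-2}$. Suppose that the variances $s_{ij}=s_{ji}:=\beta_{ij}^2\mu_i$ satisfy $s_{ij}\le C/L$ and $\sigma^2:=\max_i\sum_js_{ij}\le C$. Put $\mathcal S(Z):=\sum_{i\ge j}s_{ij}Q_{ij}ZQ_{ij}$. For any deterministic symmetric $X_0$ and $Z>0$, w.h.p.*

$$\lambda_{\max}(X_0+X)\le\lambda_{\max}\big(X_0+Z^{-1}+\mathcal S(Z)\big)+o(1).$$

*In particular, $\|X\|\le2\sigma+o(1)$ w.h.p.*

**Lemma 2.** *Let $J=J_n\subseteq[n]$ be an interval and $T_J$ the corresponding principal submatrix. Let $i=i_n\in J$ satisfy $i/L\to x\in(0,\infty)$, with its distance from both ends of $J$ tending to infinity. Let $D$ be a complex diagonal matrix with $\|(T_J+D)^{-1}\|\le C$. Suppose that $D_{i+k,i+k}\to w\notin(-\infty,-1/(2x^3)]$ for each fixed $k\in\mathbb Z$. Then $[(T_J+D)^{-1}]_{ii}\to h(x,w)$.*

### 3.1 Proof of Theorem 1

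For small fixed $a>0$ put

$$b:=a^{-2},\qquad\chi:=\mathbf 1_{(a,b)},\qquad I:=\{i:\ aL<i\le bL\}.$$

Let $W:=L^{-2}(B-\mathbb EB)$. Let $W^a$ be $W$ with the entries outside $I\times I$ replaced by zeros, and put $H:=T+W^a$. On $I\times I$ the entries of $W^a$ have variances $s_{ij}=(1+O(1/L))L/(i\vee j)^2$. For the associated map $\mathcal S$ and any complex $Z$ with $\|Z\|\le C$,

$$\mathcal S(Z)=\operatorname{diag}\Big(\sum_js_{ij}Z_{jj}\Big)+O(L^{-1/2})\quad\text{in operator norm}.\tag{6}$$

Indeed, the remainder has entries $s_{ij}Z_{ji}$ for $i\ne j$ in $I$, so its Hilbert–Schmidt norm is $O(L^{-1}|I|^{1/2})$.

We first show that the dependence between the edges, and all fluctuations outside the window $I$, are dominated by the mean.

**Lemma 3.** *There are a coupling of $A$ and $B$ and a constant $C$ independent of $a$ such that, for each fixed small $a$, w.h.p.*

$$(1-Ca)H-C\sqrt a\ \le\ L^{-2}A\ \le\ (1+Ca)H+C\sqrt a .$$

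Next we find the limit spectrum of the principal submatrix $H_I$.

**Lemma 4.** *There is a unique measurable family $(\nu^a_x)_{a<x<b}$ of probability measures whose Stieltjes transforms satisfy $g^a=h(\cdot,-z-K[\chi g^a])$ on $(a,b)$. Almost surely, $L^{-1}\sum_j\delta_{\lambda_j(H_I)}$ converges weakly to $\nu^a:=\int_a^b\nu_x^a\,dx$.*

Finally we open the window.

**Lemma 5.** *The family $(\nu_x)$ of Theorem 1 exists and is unique, and $\nu$ is finite outside every neighbourhood of zero. As $a\to0$, $\nu^a\to\nu$ weakly away from zero.*

**Proof of Lemma 3.** We use the stack representation of Diaconis & Fulton (1991). Let $\omega_{i,t}$ be the destination of the $t$-th departure from $i$, self-transfers included. Extend each sequence by fresh variables. The $\omega_{i,t}$ are then independent, uniform on $[i]$, and independent of the initial configuration.

The number $N_i$ of departures from $i$ is binomial with mean $i\mu_i$. It is determined by the initial configuration and the stacks of the vertices $j>i$. Take Poisson variables $N_i'$ with means $i\mu_i$, independent of each other and of everything else. Then

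$$A=\sum_i\sum_{t\le N_i}Q_{i,\omega_{i,t}},\qquad\text{and we may take}\qquad B=\sum_i\sum_{t\le N_i'}Q_{i,\omega_{i,t}}.$$

Put $\xi_i=N_i-N_i'$ and $\bar Q_i=i^{-1}\sum_{j\le i}Q_{ij}$. Then $A-B=\sum_i\xi_i\bar Q_i+Y$, where

$$Y=\sum_{i,t}\big(\mathbf 1_{t\le N_i}-\mathbf 1_{t\le N_i'}\big)\big(Q_{i,\omega_{i,t}}-\bar Q_i\big).$$

The means $i\mu_i$ are bounded away from zero. Bernstein's inequality therefore gives, w.h.p. and for all $i$,

$$|\xi_i|\le C\sqrt{m/i}\,\log n.\tag{7}$$

Reveal the initial configuration and the $N_i'$ first, and then the stacks in decreasing order of $i$. In $Y$, discard the terms of stack $i$ if (7) fails for that $i$. This is a predictable operation, and w.h.p. it changes nothing. The result is a finite martingale with increments of norm at most $2$. Its predictable quadratic variation is at most

$$\sum_iC\sqrt{m/i}\,\log n\,\Big(e_ie_i^T+\frac1i\sum_{j\le i}e_je_j^T\Big)\le C\sqrt m\,\log n .$$

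The matrix Freedman inequality of Tropp (2011) states that a symmetric $n\times n$ martingale starting at zero, with increments bounded by $R$ and predictable variation bounded by $s^2$, has norm exceeding $t$ with probability at most $2n\exp(-t^2/(2s^2+2Rt/3))$. Thus $\|Y\|\le Cm^{1/4}\log n=o(L^2)$ w.h.p.

Next, $\langle v,\bar Q_iv\rangle=v_i(S_{i-1}+S_i)/i$. By (7), Cauchy–Schwarz and (5),

$$\Big|\sum_i\xi_i\langle v,\bar Q_iv\rangle\Big|\le C\log n\,\|v\|\Big(\sum_i\frac m{i^3}(S_{i-1}^2+S_i^2)\Big)^{1/2}\le CL\log n\,\|v\|\langle v,Tv\rangle^{1/2}.$$

Consequently, w.h.p.,

$$\pm L^{-2}(A-B)\le o(1)\,(T+1).\tag{8}$$

Now let $D=\operatorname{diag}(D_i)$ with $D_i=1+(L/i)^3$, so that $D\le12(T+1)$ by (5). We apply Lemma 1 to $D^{-1/2}(W-W^a)D^{-1/2}$. Its entries have variances at most $L/((i\vee j)^2D_iD_j)$. Since

$$\frac L{j^2D_j}\le\min\Big(\frac j{L^2},\frac L{j^2}\Big),$$

all these variances are at most $1/L$. Their sum over row $i$ is bounded as follows.

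- If $i\le aL$, it is at most $C/D_i\le Ca^3$.
- If $i>bL$, it is at most $\sum_jL/(i\vee j)^2\le2/b$.
- If $i\in I$, it is at most $\sum_{j\notin I}\min(j/L^2,L/j^2)\le C(a^2+1/b)$.

Hence $\sigma\le Ca$, and $\pm(W-W^a)\le Ca(T+1)$ w.h.p. Together with (8) this gives $\pm(L^{-2}A-H)\le Ca(T+1)$. Lemma 1 also gives $\|W^a\|\le3a^{-1/2}$ w.h.p. So $T\le H+3a^{-1/2}$, and the assertion follows. $\Box$

**Proof of Lemma 4.** We begin with uniqueness. Let $\Omega=\{z:\operatorname{Re}z\le0,\ \operatorname{Im}z\ge4\}$. Let $\mathcal G$ be the set of measurable functions $f$ on $(0,\infty)$ with $\operatorname{Im}f\ge0$ and $|f|\le1/4$. For $z\in\Omega$ and $f\in\mathcal G$,

$$|\tau(x,\theta)-z-[Kf](x)|\ge\max\Big(4,\ \frac1{2x^3}-\frac1{2x}\Big)\ge\max\Big(4,\frac1x\Big).$$

By (2), for $f,\tilde f\in\mathcal G$,

$$\big|h(x,-z-[Kf](x))-h(x,-z-[K\tilde f](x))\big|\le\frac{[K|f-\tilde f|](x)}{\max(16,x^{-2})}\le\frac12\|f-\tilde f\|_\infty.\tag{9}$$

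Thus $f\mapsto h(\cdot,-z-Kf)$ and $f\mapsto h(\cdot,-z-K[\chi f])$ are contractions of $\mathcal G$. A measure is determined by its Stieltjes transform on $\Omega$. This proves uniqueness, both here and in (3).

Fix $z$ with $\eta=\operatorname{Im}z>0$. In the rest of this proof all matrices are indexed by $I$, and constants may depend on $a$ and $z$. Put $G=(H_I-z)^{-1}$. Resampling one row $(B_{kj})_{j\le k}$ changes $G$ by a matrix of rank at most $2$ and norm at most $2/\eta$. For deterministic $D$ of bounded norm, the bounded differences inequality therefore gives

$$\mathbb P\big(L^{-1}|\operatorname{Tr}DG-\mathbb E\operatorname{Tr}DG|>t\big)\le4e^{-cLt^2}.\tag{10}$$

Let $U=\operatorname{diag}(\sum_js_{ij}\mathbb EG_{jj})$. By (6), (10) and a union bound, $\mathbb E\|\mathcal S(G)-U\|\to0$.

Increasing $B_{ij}$ by one changes $G$ by $-L^{-2}GQ_{ij}G+O(L^{-4})$. We apply the identity $\mathbb E[(N-\mu)f(N)]=\mu\,\mathbb E[f(N+1)-f(N)]$, valid for Poisson $N$ of mean $\mu$ (Chen, 1975), to each entry. Since $\sum_{i,j\in I}\mu_{i\vee j}=O(L^5)$, this gives

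$$\mathbb E[W_IG]=-\mathbb E[\mathcal S(G)G]+O(L^{-1})=-U\,\mathbb EG+o(1).$$

Taking expectations in $(T_I+W_I-z)G=1$ yields $(T_I-z-U)\mathbb EG=1+o(1)$. As $\operatorname{Im}U\ge0$, the inverse of $T_I-z-U$ has norm at most $1/\eta$. Hence

$$\mathbb EG=(T_I-z-U)^{-1}+o(1)\quad\text{in operator norm}.$$

The entries $U_{ii}$ are holomorphic in $z$, bounded by $C/\eta$, and satisfy $|U_{ii}-U_{kk}|\le C|i-k|/(L\eta)$. So every subsequence has a further subsequence along which $U_{ii}(z)-u(i/L,z)\to0$ uniformly in $i$, for every $z$, with some $u$ continuous in its first argument.

By Lemma 2, for $x\in(a,b)$ and $i=\lceil xL\rceil$,

$$\mathbb EG_{ii}\to g^a(x,z):=h(x,-z-u(x,z)).$$

Dominated convergence in the definition of $U$ gives $u=K[\chi g^a]$. The function $g^a(x,\cdot)$ is a limit of Stieltjes transforms of probability measures, so it is the transform of a measure $\nu_x^a$ of mass at most one. The mass is exactly one, because $|u|\le2/(x\eta)$ and (2) give $g^a(x,\mathrm i\eta)\sim\mathrm i/\eta$ as $\eta\to\infty$.

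By uniqueness, $L^{-1}\mathbb E\operatorname{Tr}G\to\int_a^bg^a(x,z)\,dx$ along the whole sequence. Applying (10) at a countable dense set of points $z$ completes the proof. $\Box$

**Proof of Lemma 5.** For $z\in\Omega$ let $g(\cdot,z)\in\mathcal G$ be the fixed point in (3). Since $[K(1-\chi)](x)\le a/x^2+1/b$, estimate (9) gives

$$\sup_{a<x<b}|g^a(x,z)-g(x,z)|\le a+1/b.$$

By Vitali's theorem, for each $x$ the functions $g^a(x,\cdot)$ converge on the upper half-plane to the transform of some measure $\nu_x$. Equation (3) holds by dominated convergence, and $\nu_x$ has mass one as before. Thus $\nu_x^a\to\nu_x$ weakly.

It remains to control large $x$, uniformly in $a$. Let $z\in\{\mathrm i,2\mathrm i\}$, $1\le x<b$ and $u=K[\chi g^a]$. Then $|u|\le2/x$ and $\operatorname{Im}(z+u)\ge1$, so $|q|^2\ge2x^3$ in (2). Therefore

$$g^a(x,z)=-\frac1{z+u(x)}+O(x^{-3/2}).$$

It follows that $g^a(y,z)=-1/z+O(\min(1,1/y))$ for all $y\in(a,b)$. Hence $u=-K\chi/z+O(x^{-3/2})$. Substituting this back,

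$$g^a(x,z)=-\frac1z-\frac{[K\chi](x)}{z^3}+O(x^{-3/2}).$$

Taking imaginary parts at $z=\mathrm i\eta$ we get

$$\int\frac{\eta^2\lambda^2}{\lambda^2+\eta^2}\,\nu_x^a(d\lambda)=[K\chi](x)+O(x^{-3/2}),\qquad\eta=1,2.$$

Subtracting the two relations gives

$$\int\frac{3\lambda^4}{(\lambda^2+1)(\lambda^2+4)}\,\nu_x^a(d\lambda)\le Cx^{-3/2}.$$

The remaining assertions follow by dominated convergence in $x$. $\Box$

**Completing the proof of Theorem 1.** Put $r=\lfloor bL\rfloor$ and $\tilde T=L^{-2}(\mu_{i\vee j\vee r})_{i,j\le n}$. Then $T-\tilde T$ vanishes outside $[r]^2$, and on $[r]^2$ it differs from $T$ by a constant matrix. So $H-\tilde T$ differs from $H_I\oplus0$ by a matrix of rank at most $2aL+1$. Also,

$$\langle v,\tilde Tv\rangle=L^{-2}\sum_{k\ge r}d_kS_k^2\ge0.$$

Let $\delta=(a/L^3)^{1/2}$. Split $\{r+1,\dots,n\}$ into the intervals on which $\lfloor k^{-1/2}/\delta\rfloor$ is constant. There are at most $C\sqrt a\,L$ of them. Consider vectors $v$ for which $S_k$ vanishes at $k=r$ and at every right endpoint. On such an interval $[k_0,k_1]$ we have $S_k^2\le(k-k_0+1)\sum_{j=k_0}^{k_1}v_j^2$. Moreover,

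$$\sum_{k_0\le k<k_1}\frac{k-k_0+1}{k^3}\le C\big(k_0^{-1/2}-k_1^{-1/2}\big)^2\le C\delta^2.$$

For the first inequality, bound the sum by $(k_1-k_0)^2/k_0^3$ if $k_1\le2k_0$, and by $2/k_0$ otherwise. Thus $\langle v,\tilde Tv\rangle\le Ca\|v\|^2$ on a subspace of codimension at most $C\sqrt a\,L$.

We conclude that $H$ is the sum of $H_I\oplus0$, a matrix of rank at most $C\sqrt a\,L$, and a matrix of norm at most $Ca$.

Let $N_\pm(X,t)$ be the number of eigenvalues of $\pm X$ above $t>0$. By Lemma 3 and Weyl's inequalities, w.h.p.

$$N_\pm(H_I,t+\varepsilon_a)-C\sqrt a\,L\le N_\pm(L^{-2}A,t)\le N_\pm(H_I,t-\varepsilon_a)+C\sqrt a\,L,$$

where $\varepsilon_a\to0$ as $a\to0$ for fixed $t$. Let $n\to\infty$ using Lemma 4, and then $a\to0$ along a sequence using Lemma 5. Almost surely, $L^{-1}N_\pm(L^{-2}A,t)\to\nu(\{\lambda:\pm\lambda>t\})$ for a dense set of $t>0$. This is the required convergence. $\Box$

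### 3.2 Proof of Theorem 2

For real $w>-1/(2x^3)$ put

$$p(x,w):=-\partial_wh(x,w)=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{(\tau+w)^2}=\frac{2x^6(1+2q)}{q^3(1+q)^2}.\tag{11}$$

If $w$ is admissible, then $\tau(x,\theta)+w(x)\ge c(1+x^{-3})$. Consequently $h$ and its first two $w$-derivatives are $O(\min(1,x^3))$, uniformly over a sup-norm neighbourhood of $w$ in the complex bounded continuous functions. The map

$$\mathcal F(w):=w+K[h(\cdot,w(\cdot))]$$

is analytic on this neighbourhood. The bounded solutions of $(x^3y')'=0$ are the constants. So an admissible $w$ solves (4) if and only if $\mathcal F(w)$ is constant, and the constant is then $w(\infty)$.

We first show that each admissible function bounds the spectrum from below. For later use we include a diagonal perturbation.

**Lemma 6.** *Let $w$ be admissible and let $\varphi$ be real, bounded and continuous on $(0,\infty)$. Put $\Phi=\operatorname{diag}(\varphi(i/L))$. If $\mathcal F(w)-\varphi\le E$ everywhere, then almost surely $\liminf_n\lambda_{\min}(L^{-2}A+\Phi)\ge-E$.*

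Next we construct a function for which this bound is attained. Put $\gamma_0:=-\inf\operatorname{supp}\nu$.

**Lemma 7.** *We have $0<\gamma_0<\infty$, and there is an admissible $w$ with $\mathcal F(w)\equiv\gamma_0$.*

**Proof of Lemma 6.** By (5), $T+\operatorname{diag}(w(i/L))\ge c>0$ for large $n$. Indeed, for a small fixed $x_0$ and $i\le x_0L$ we have $t_i\ge\|w\|_\infty+1$. For $i>x_0L$ we have $t_i=\frac12(L/i)^3+O(1/L)$, and admissibility applies.

Let $Z$ be the inverse of this matrix. By Lemma 2, $Z_{\lceil yL\rceil,\lceil yL\rceil}\to h(y,w(y))>0$ boundedly for each $y>0$. Hence, for the variances of $W^a$, uniformly in $i\in[n]$,

$$\sum_js_{ij}Z_{jj}\le[Kh(\cdot,w)](i/L)+o(1).$$

Apply Lemma 1 with $X_0=-T-\Phi$ and $X=-W^a$. The matrix $T$ cancels in $X_0+Z^{-1}$. Using (6), we get w.h.p.

$$\lambda_{\max}(-H-\Phi)\le\sup(\mathcal F(w)-\varphi)+o(1)\le E+o(1).$$

By Lemma 3, $L^{-2}A+\Phi\ge(1-Ca)(H+\Phi)-C\sqrt a-Ca\|\varphi\|_\infty$ w.h.p. Let $n\to\infty$ and then $a\to0$. $\Box$

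**Proof of Lemma 7.** Lemma 6 with $w\equiv1$ and $\varphi=0$, together with Theorem 1, shows that $\gamma_0<\infty$. Put $\gamma_1=\max(\gamma_0,0)$. For almost every $x$ the measure $\nu_x$ is carried by $[-\gamma_1,\infty)$. For $E>\gamma_1$ define

$$g_E(x):=\int\frac{\nu_x(d\lambda)}{\lambda+E}\in\Big(0,\frac1{E-\gamma_1}\Big]\quad\text{a.e.},\qquad w_E:=E-Kg_E.$$

For fixed $x$, the value $w_E(x)$ is smooth and increasing in $E$, and tends to infinity with $E$.

Letting $z\to-E$ in (3) gives $g_E(x)=h(x,w_E(x))$ as long as $w_E(x)>-1/(2x^3)$. Now $h(x,w)\to\infty$ as $w\downarrow-1/(2x^3)$, whereas $g_E(x)$ is locally bounded in $E>\gamma_1$. So for almost every $x$, both the inequality and the identity hold for all $E>\gamma_1$.

Differentiate in $E$. The finite positive function $\psi_E:=\partial_Ew_E$ satisfies $\psi_E=1+K[p(\cdot,w_E)\psi_E]$. In particular it is nonincreasing in $x$, and so

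$$\psi_E(x)\ge x^{-2}\int_0^xp(y,w_E(y))\psi_E(y)\,dy\ge x^{-2}\psi_E(x)\int_0^xp(y,w_E(y))\,dy.$$

Also $h^2\le p$, by Jensen's inequality. With Cauchy–Schwarz we obtain

$$\int_0^xp(y,w_E(y))\,dy\le x^2,\qquad\int_0^xh(y,w_E(y))\,dy\le x^{3/2}.\tag{12}$$

It follows that $0\le w_E'(x)\le2x^{-3/2}$ and $E-4x^{-1/2}\le w_E(x)\le E$.

As $E\downarrow\gamma_1$, the functions $w_E$ therefore decrease to a locally Lipschitz function $w\ge-1/(2x^3)$. By monotone convergence $w$ also satisfies (12), where $p$ and $h$ are read as $+\infty$ when $q=0$.

Suppose that $w(x_0)=-1/(2x_0^3)$ for some $x_0>0$. Then $q^2\le C|x-x_0|$ near $x_0$, so (11) gives $p(x,w(x))\ge c|x-x_0|^{-3/2}$. This contradicts (12). Hence $w>-1/(2x^3)$ everywhere.

Monotone convergence now gives $w+Kh(\cdot,w)=\gamma_1$. From $\gamma_1-4x^{-1/2}\le w\le\gamma_1$ we get $w(\infty)=\gamma_1$ and $h(x,w(x))=O(x^3)$ at zero. The latter implies that $w$ is bounded.

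If $\gamma_1=0$, then $w\le0$ and $h(x,w(x))\ge h(x,0)=x^3$. This contradicts (12) for large $x$. So $\gamma_0=\gamma_1>0$, and $w$ is admissible. $\Box$

**Completing the proof of Theorem 2.** Since $\gamma_0>0$, Theorem 1 gives $\limsup\lambda_n/L^2\le-\gamma_0$ almost surely. Lemma 6 gives $\liminf\lambda_n/L^2\ge-w(\infty)$ almost surely, for each admissible solution $w$ of (4). Hence every such solution has $w(\infty)\ge\gamma_0$. Lemma 7 supplies one with equality. Therefore $\gamma=\gamma_0$, the infimum is attained, and $\lambda_n/L^2\to-\gamma$ almost surely. $\Box$

### 3.3 Proof of Theorem 3

We read off the eigenvector from the response of the edge to a small perturbation, as in Theorem 2.9 of Bandeira, Cipolloni, Schröder & van Handel (2024). Define the Volterra operator

$$[Vf](x):=\int_0^x(y^{-2}-x^{-2})f(y)\,dy,\qquad\text{so that}\qquad Kf=\int_0^\infty\frac{f(y)}{y^2}\,dy-Vf.\tag{13}$$

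Since $\int p_*(y)y^{-2}\,dy<\infty$, the $k$-th power of $f\mapsto V[p_*f]$ has norm at most $C^k/k!$ on bounded continuous functions. So for each bounded continuous $\varphi$ there is a unique bounded continuous $f$ with $f+V[p_*f]=\varphi$. By (13),

$$f-K[p_*f]=\varphi-\Lambda(\varphi),\qquad\Lambda(\varphi):=\int_0^\infty\frac{p_*(y)f(y)}{y^2}\,dy.\tag{14}$$

For $\varphi=1$ this solution is $\psi$.

For real $\varphi$ and small $\varepsilon$ of either sign, $w_*+\varepsilon f$ is admissible. By (14),

$$\mathcal F(w_*+\varepsilon f)-\varepsilon\varphi=\gamma-\varepsilon\Lambda(\varphi)+O(\varepsilon^2)\quad\text{uniformly in }x.$$

Apply Lemma 6 for rational $\varepsilon$. Almost surely, every sequence $v$ as in the theorem satisfies

$$-\gamma+\liminf_n\varepsilon\langle v,\Phi v\rangle\ge-\gamma+\varepsilon\Lambda(\varphi)-C\varepsilon^2.$$

Letting $\varepsilon\to0$ from both sides yields

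$$\sum_iv_i^2\,\varphi(i/L)\to\Lambda(\varphi).\tag{15}$$

By Theorem 2, the eigenvectors of $\lambda_n$ form such a sequence. Hence $\Lambda(1)=1$, and $\Lambda(\varphi)\ge0$ whenever $\varphi\ge0$.

Now (14) with $\varphi=1$ reads $\psi=K[p_*\psi]$. Applying this twice gives first $\psi=O(1/x)$ and then $\psi=O(x^{-3/2})$ at infinity. So $p_*\psi$ is integrable. By Fubini's theorem and the symmetry of $K$,

$$\int_0^\infty p_*\psi\,\big(f-K[p_*f]\big)=0\qquad\text{for all bounded measurable }f.\tag{16}$$

Together with (14) this gives $\int p_*\psi\varphi=\Lambda(\varphi)\int p_*\psi$ for all $\varphi$. Since $p_*\psi\not\equiv0$, we must have $\int p_*\psi\ne0$. Thus $\Lambda(\varphi)=\int\rho\varphi$, and $\rho\ge0$.

As $\psi(0+)=1$, it follows that $\psi\ge0$, and then $\psi=K[p_*\psi]>0$. Moreover, $x^2\psi(x)\to\int p_*\psi$ and $p_*(x)\to\gamma^{-2}$ as $x\to\infty$, which gives the tail of $\rho$. Applying (15) to a countable convergence-determining family of functions $\varphi$ proves the weak convergence.

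Finally, let $w_*+f$ be another minimiser. By strict convexity of $h(x,\cdot)$, the function

$$e:=h(\cdot,w_*+f)-h(\cdot,w_*)+p_*f$$

is nonnegative and vanishes only where $f$ does. Subtracting the equations $\mathcal F(w_*)=\gamma$ and $\mathcal F(w_*+f)=\gamma$ gives $f-K[p_*f]=-Ke$. By (16), $\int p_*\psi\,Ke=0$. Hence $e=0$ and $f=0$. $\Box$

### 3.4 Proof of Theorem 4

This is a turning point argument in the manner of Crandall & Rabinowitz (1975). Put $c_*=w_*(0+)$. The operator $f\mapsto f+V[p_*f]$ is invertible. By the implicit function theorem, for complex $c$ near $c_*$ the equation

$$w=c+V[h(\cdot,w)]$$

has a unique solution $w[c]$ near $w_*$ in the sup norm. This solution is analytic in $c$, and $\partial_cw[c_*]=\psi$.

By (13), $\mathcal F(w[c])$ is a constant $\mathcal E(c)$. We have $\mathcal E(c_*)=\gamma$ and $\mathcal E'(c_*)=\psi-K[p_*\psi]=0$. Differentiate twice, multiply by $p_*\psi$ and integrate. Using (16) and $K[p_*\psi]=\psi$, we get

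$$\mathcal E''(c_*)\int_0^\infty p_*\psi=\int_0^\infty\partial_w^2h(\cdot,w_*)\,\psi^3>0.$$

So there is a function $\zeta$, analytic near $0$, with

$$\mathcal E(\zeta(s))=\gamma+s^2,\qquad\zeta(0)=c_*,\qquad\zeta'(0)=\sqrt{2/\mathcal E''(c_*)}.$$

The functions $w_E$ from the proof of Lemma 7 decrease to $w_*$ as $E\downarrow\gamma$. The convergence is uniform, because

$$0\le w_E-w_*\le E-\gamma+\int_0^\infty\big(h(y,w_*(y))-h(y,w_E(y))\big)y^{-2}\,dy\to0.$$

For $E$ slightly above $\gamma$ we thus have $w_E=w[c]$ with $c=w_E(0+)\ge c_*$ and $\mathcal E(c)=E$. This means that $c=\zeta(\sqrt{E-\gamma})$. By the identity theorem, for almost every $x$,

$$g(x,z)=h\big(x,\,w[\zeta(\sqrt{-z-\gamma})](x)\big)$$

in a disc around $-\gamma$ slit along $[-\gamma,\infty)$. The disc does not depend on $x$.

The right-hand side extends continuously to the slit from above. Hence $\nu_x$ has a density near $-\gamma$. At $-\gamma+t$ it equals $\pi^{-1}\operatorname{Im}h(x,\hat w_t(x))$, where

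$$\hat w_t:=w[\zeta(-\mathrm i\sqrt t)]=w_*-\mathrm i\,\zeta'(0)\sqrt t\,\psi+O(t)\quad\text{uniformly in }x.$$

By (2),

$$\operatorname{Im}h(x,\hat w_t)=-\operatorname{Im}\hat w_t\cdot\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|\tau+\hat w_t|^2}.$$

Thus $t^{-1/2}\operatorname{Im}h(x,\hat w_t)\to\zeta'(0)p_*(x)\psi(x)$, and $|\operatorname{Im}h|\le C|\operatorname{Im}\hat w_t|\le C\sqrt t$.

Since $\mathcal F(\hat w_t)=\gamma-t$ is real, we also have $\operatorname{Im}\hat w_t=-K[\operatorname{Im}h]$. Two applications of this identity improve the bound to $|\operatorname{Im}h|\le C\sqrt t\,\min(1,x^{-3/2})$. By dominated convergence, the density of $\nu$ at $-\gamma+t$ is asymptotic to

$$\pi^{-1}\zeta'(0)\sqrt t\int_0^\infty p_*\psi=\kappa\sqrt t.\qquad\Box$$

**Proof of Corollary 1.** By Theorems 1, 2 and 4, for small $t>0$ the number of eigenvalues below $(-\gamma+t)L^2$ is $(\nu([-\gamma,-\gamma+t])+o(1))L$. This mass is positive and tends to zero with $t$. Together with Theorem 2 this proves (a).

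Put $k=\lfloor n\epsilon_n\rfloor$. If $k=o(L)$, then Cauchy interlacing gives $\lambda_n\le\lambda_{\min}(A^{\epsilon_n})\le\lambda_{n-k}$, and (a) applies. Conversely, suppose that $\lambda_{\min}(A^{\epsilon_n})\sim-\gamma L^2$. The corresponding unit eigenvectors vanish on $[k]$, and Theorem 3 applies to them. Since $\rho>0$ on $(0,\infty)$, this forces $k/L\to0$. $\Box$

### 3.5 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** We use the following result of Brailovskaya & van Handel (2024, Subsection 2.3.2), which builds on Bandeira, Boedihardjo & van Handel (2023). Let $X$ be a sum of independent centred symmetric $n\times n$ matrices of norm at most $R$, and let $X_0$ be deterministic and symmetric. Put $\sigma^2=\|\mathbb EX^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-2ne^{-t}$,

$$\lambda_{\max}(X_0+X)\le\lambda_{\rm free}+C\big((\upsilon\sigma)^{1/2}(\log n)^{3/4}+\upsilon t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

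Here $C$ is universal and $\lambda_{\rm free}$ is the upper edge of the associated free semicircular model. By Lehner (1999, Corollary 1.5),

$$\lambda_{\rm free}=\inf_{Z>0}\lambda_{\max}\big(X_0+Z^{-1}+\mathbb E[XZX]\big).$$

Replace each $B_{ij}$ by a sum of $N$ independent Bernoulli variables of mean $\mu_i/N$. Then $R\le L^{-2}$, $\upsilon^2\le2\max s_{ij}\le C/L$ and $\mathbb E[XZX]\le\mathcal S(Z)$. With $t=3\log n$ the error term is $o(1)$, uniformly in $N$. For fixed $n$ the binomial variables converge to the $B_{ij}$ in total variation as $N\to\infty$, which proves the first assertion. For the second, apply the first to $\pm X$ with $X_0=0$ and $Z$ equal to $\sigma^{-1}$ times the identity. $\Box$

**Proof of Lemma 2.** The argument is the local symbol approximation familiar from Kac, Murdock & Szegő (1953). The representation of the quadratic form in (5) holds for $T_J$ as well, with partial sums taken within $J$ and the last weight modified. Inverting it shows that $T_J^{-1}$ is tridiagonal. At interior indices $k$,

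$$[T_J^{-1}f]_k=\frac{L^2}{d_k}(f_k-f_{k+1})+\frac{L^2}{d_{k-1}}(f_k-f_{k-1}).$$

When $k-i$ is fixed, both coefficients tend to $x^3/2$.

The vector $y=(T_J+D)^{-1}e_i$ has bounded norm and satisfies $y=T_J^{-1}(e_i-Dy)$. Shift the indices by $i$. Every weak subsequential limit $y\in\ell_2(\mathbb Z)$ then satisfies

$$y_k=\frac{x^3}2(2f_k-f_{k+1}-f_{k-1}),\qquad f=e_0-wy.$$

Taking Fourier series gives $\hat y=(1-w\hat y)/\tau$, that is, $\hat y(\theta)=1/(\tau(x,\theta)+w)$. Hence $y_0=h(x,w)$ for every such limit. $\Box$
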